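# The Price of Subsampling: Optimal Ensembles for Compositional Functions in Generalized Nonparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural networks estimate a compositional regression function at the minimax rate $\phi_n$. To obtain confidence intervals, it has been proposed to average many networks, each trained on $r\ll n$ observations. We ask how much of the rate survives this step when the base learner may be any bounded procedure. Consider exponential-family outcomes and functions $g\circ u$, where $g$ has smoothness $m$ in $t$ variables and $u$ has smoothness $\beta$ in $d$ variables. On an explicit range of these parameters, we show that the best risk of a subsample ensemble is, up to logarithms,
$$\phi_n+r^{-2m/(2m+\tau)},\qquad \tau=\tfrac12\{d/\beta+\max(d/\beta,t)\}.$$
The second term is a squared bias that no undersmoothing removes. In multi-index models it equals the nonparametric testing rate. On some compositional classes, of any depth, it equals $\phi_r$, so that the best ensemble does no better than one network trained on one subsample.

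## 1 Introduction

An estimate of a conditional mean $\mathbb E(y\mid x)$ should be accurate, and it should come with an error bar. The statistical case for deep neural networks (DNNs) concerns accuracy. If the regression function is a composition of Hölder functions, a sparse DNN attains the minimax rate $\phi_n$ up to logarithms (Schmidt-Hieber, 2020). Meng and Li (2025) extend this bound to generalized nonparametric regression models (GNRMs). For the error bar they propose the ensemble subsampling method (ESM), which averages networks fitted to subsamples of size $r=n^\gamma$ with $\gamma<1$.

These two ingredients compete. Attaining $\phi_n$ requires learning the hidden features, and each member of the ensemble has only $r$ observations from which to learn them. Averaging lowers the variance and leaves the bias unchanged. We therefore ask: *over all bounded base learners, what is the best accuracy of a subsample ensemble on a compositional class?*

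Inference for ensembles rests on U-statistic theory (Mentch and Hooker, 2016; Wager and Athey, 2018). For DNNs, the bias has been controlled by assumption. Meng and Li (2025) suppose that it is dominated by the approximation error of the network class, and Ghosal et al. (2026) and Li (2026) impose related conditions. With a fixed kernel, averaging undersmoothed fits does retain the minimax rate (Zhang et al., 2015). Losses from averaging are known for particular procedures: high-dimensional M-estimators (Rosenblatt and Nadler, 2016), isotonic regression (Banerjee et al., 2019), locally tuned posteriors (Szabó and van Zanten, 2019) and Lipschitz least squares (Wang, 2026). Such results leave open that another base learner does better.

On the minimax side, composite functions were studied without any subsampling restriction by Juditsky et al. (2009) and Baraud and Birgé (2014). Lower bounds for restricted estimators are available under linearity (Hayakawa and Suzuki, 2020), small bias (Derumigny and Schmidt-Hieber, 2023) and stability (Chakraborty et al., 2026). To our knowledge, none of this work determines the optimal ensemble risk on a compositional class.

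We make two contributions. First, we bound from below the bias of every bounded learner, at every test point. The proof uses a multiscale random hidden layer for which the learner's mean barely changes when the signal changes sign. Second, we construct a learner whose ensemble matches this bound under an arbitrary, unknown covariate distribution. It selects its features to minimize bias and leaves the variance to the ensemble. Together the two results give the exact exponent of the risk for every $\gamma$.

Section 2 sets up the problem and the learner. Section 3 states the results, Section 4 gives examples and Section 5 discusses their limits. All proofs are in the Supplementary Material.

*Notation.* We write $|\cdot|$ for the Euclidean norm, the order of a multi-index or the size of a set. The norm of $L^2(P)$ is $\|\cdot\|$. The Hölder norm $\|\cdot\|_{C^s}$ is the sum of the sup-norms of the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of order $\lceil s\rceil-1$. Constants $c,C>0$ depend only on the fixed model parameters and $\gamma$, and $n$ is large throughout. We write $a_n\lessapprox b_n$ if $a_n\le Cb_n(\log n)^C$, and $a_n\approx b_n$ if this holds in both directions.

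## 2 The Preamble

### 2.1 Generalized Nonparametric Regression

The data are $n$ independent copies of $(x,y)$. The covariate has an unknown law $P$ on $[0,1]^d$. Given $x$, the outcome has density
$$\exp\{yf_0(x)-\psi(f_0(x))\}$$
with respect to a fixed measure, so its mean is $\mu=\psi'\circ f_0$. Our loss is $\|\hat f-f_0\|^2$. For bounded functions it is equivalent, up to constants, to the Kullback–Leibler loss of Meng and Li (2025).

### 2.2 Function Smoothness

Fix $t\le d$. Let $\mathcal G$ consist of the functions $g\circ u$, with $u=(u_1,\dots,u_t)$, such that
$$\|u_i\|_{C^\beta([0,1]^d)}\le K,\qquad \|g\|_{C^m([-K,K]^t)}\le K.$$
This is the class $\mathcal G(q,\mathbf d,\mathbf t,\mathbf m,K)$ of Meng and Li (2025) with $q=1$, $\mathbf d=(d,t,1)$, $\mathbf t=(d,t)$ and $\mathbf m=(\beta,m)$. We let $\beta=\infty$ denote the multi-index model, in which each $u_i$ is affine and bounded by $K$. Define
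$$a=d/\beta,\qquad \bar t=\max(t,a,am),\qquad \tau=\tfrac12\{a+\max(a,t)\},$$
$$\phi_n=n^{-2m/(2m+\bar t)},\qquad \rho_r=r^{-2m/(2m+\tau)}.$$
Here $\phi_n$ is the usual minimax rate of $\mathcal G$, and $a\le\tau\le\bar t$.

### 2.3 Ensemble Subsampling and Its Minimax Risk

A *base learner* is a measurable rule that maps $r$ observations and a random seed to a function $\hat f:[0,1]^d\to[-F,F]$. It may depend on $n$. Every $F$-bounded network is an example, however it is trained.

ESM draws $B$ subsets of size $r$ independently and uniformly. It applies the learner to each, in random order and with a fresh seed, and returns the average $\hat f^B$. Our object is
$$\mathcal R_{n,r}=\inf_{\text{base learners}}\ \sup_P\ \sup_{f_0\in\mathcal G}\ \mathbb E\|\hat f^B-f_0\|^2 .$$
Given the data, the $B$ fits are independent and their common mean is a U-statistic of order $r$. The variance bound of Hoeffding (1948) therefore gives
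$$\mathbb E\hat f^B(x)=\mathbb E\hat f(x),\qquad \operatorname{Var}\hat f^B(x)\le\Big(\frac rn+\frac1B\Big)\operatorname{Var}\hat f(x).\tag{1}$$

### 2.4 A Base Learner That Selects for Bias

Fix a smooth $\ell:\mathbb R\to[-F,F]$ with bounded derivatives that equals the link $(\psi')^{-1}$ on $[\psi'(-K),\psi'(K)]$. Put $\delta^2=\max(\phi_n,\rho_r)$. The learner uses a finite dictionary of feature maps $\Phi:[0,1]^d\to\mathbb R^D$ and a penalty $\lambda\approx\delta^2$, specified in Sections B.4 and B.5. It splits its subsample into three folds of size $N=\lfloor r/3\rfloor$.

- **(Pilot)** On fold 1, compute the least squares estimate $\tilde\mu$ over a minimal sup-norm $\delta$-net of $\{\psi'\circ f:f\in\mathcal G\}$.
- **(Selection)** On fold 2, let $\mathbf K=(\Phi(x_i)^\top\Phi(x_k))_{i,k}$ and $S=\mathbf K(\mathbf K+N\lambda\mathbf I)^{-1}$. Choose $\hat\Phi$ to minimize
$$\mathrm{crit}(\Phi)=\mathbf y^\top(\mathbf I-S)\mathbf y+\sum_iS_{ii}\{y_i-\tilde\mu(x_i)\}^2.\tag{2}$$
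- **(Refit)** On fold 3, let $\hat\theta$ minimize $N^{-1}\sum_i\{y_i-\theta^\top\hat\Phi(x_i)\}^2+\lambda|\theta|^2$. Return $\hat f=\ell(\hat\theta^\top\hat\Phi)$.

The second term of (2) cancels the gain from fitting noise and charges nothing further for variance. It is a heteroskedastic form of the minimal penalty of Birgé and Massart (2007).

## 3 Theoretical Results

We use the following conditions.

**Assumption 1.** The function $\psi$ is finite on $\mathbb R$, with $\psi''>0$. Also $F>K\ge3$, $r=\lfloor n^\gamma\rfloor$ for a fixed $\gamma\in(0,1)$, and $B\ge n/r$.

**Assumption 2.** $\bar t<2m$. Equivalently, $\phi_n=o(n^{-1/2})$.

**Assumption 3.** $d>4m+2\tau$.

**Assumption 4.** Either $m\le2$ or $a(m-1)\le t$. Equivalently, $\bar t\le2\tau$.

Assumption 1 covers Gaussian, logistic, Poisson and binomial regression. Assumption 3 gives the hidden layer enough directions in which to hide. Given Assumption 2, it holds whenever $d\ge8m$. Assumption 4 holds in every multi-index model.

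**Theorem 1.** *Under Assumptions 1–4,*
$$\mathcal R_{n,r}\approx\phi_n+\rho_r .$$
*The lower bound does not need Assumption 4. It holds for every $B$, even if $P$ is known to be uniform. The upper bound does not need Assumption 3 and is attained by the learner of Section 2.4.*

Thus an ensemble can retain the minimax rate, up to logarithms, if and only if
$$\gamma\ge\gamma_*=\frac{2m+\tau}{2m+\bar t}.$$
The exponent $\tau$ has a simple interpretation. At frequency $\omega$, the outer function has $\omega^t$ linear coefficients, and the inner map has about $\exp(\omega^a)$ distinguishable values. Noise in the linear coefficients averages out across subsamples, but the inner map must be recognized within each one. A chi-square statistic with $\omega^t$ degrees of freedom, maximized over $\exp(\omega^a)$ candidates, fluctuates by about $\omega^\tau$. Equating this with the signal energy $r\omega^{-2m}$ gives $\omega^{-2m}=\rho_r$.

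The term $\rho_r$ is due to bias, and it is present at every point.

**Proposition 1.** *Let Assumptions 1–3 hold and let $P$ be uniform. Uniformly over base learners and $x_*\in[0,1]^d$,*
$$\sup_{f_0\in\mathcal G}|\mathbb E\hat f^B(x_*)-f_0(x_*)|^2\gtrapprox\rho_r,\qquad \sup_{f_0\in\mathcal G}\|\mathbb E\hat f^B-f_0\|^2\gtrapprox\rho_r .$$

Enlarging a network makes its approximation error arbitrarily small. Once the squared approximation error is polynomially below $\rho_r$, Proposition 1 shows that the bias cannot follow it. The bias hypothesis in Proposition 1 of Meng and Li (2025) then fails to hold uniformly over $\mathcal G$, whatever the training algorithm.

If $m\le1$ and $a\ge t$, then $\rho_r=\phi_r$ and $\gamma_*=1$. This extreme case occurs at every depth. Recall that $\mathcal G(q,\mathbf d,\mathbf t,\mathbf m,K)$ consists of compositions $g_q\circ\cdots\circ g_0$ in which each component of $g_j$ depends on $t_j$ variables and has $C^{m_j}$ norm at most $K$. Its rate is $\phi_n=\max_jn^{-2m_j^*/(2m_j^*+t_j)}$, where $m_j^*=m_j\prod_{l>j}\min(m_l,1)$.

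**Theorem 2.** *Let Assumption 1 hold, and replace $\mathcal G$ by $\mathcal G(q,\mathbf d,\mathbf t,\mathbf m,K)$ with $q\ge1$, $t_0\ge8$ and $m_1,\dots,m_q\le1$. Suppose that the maximum defining $\phi_n$ is attained at $j=0$ and that $\phi_n=o(n^{-1/2})$. Then $\mathcal R_{n,r}\approx\phi_r$.*

On these classes, the $n-r$ observations outside the first subsample improve the minimax risk by at most a power of $\log n$.

We turn to the ESM interval for $\mu(x_*)$, whose endpoints are $\psi'\{\hat f^B(x_*)\pm z\hat\sigma_*\}$. Here $z>0$ is fixed and $\hat\sigma_*\ge0$ is any standard error.

**Theorem 3.** *Let Assumptions 1–3 hold, let $P$ be uniform and fix $x_*$. Suppose that for some $\eta>0$,*
$$\sup_{f_0\in\mathcal G}\{\operatorname{Var}\hat f^B(x_*)+\mathbb E\hat\sigma_*^2\}\le n^{-\eta}\rho_r .$$
*Then the infimum over $\mathcal G$ of the coverage probability is at most $1/2+o(1)$.*

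In particular, even an interval that uses the exact variance cannot be both uniformly valid at the 95% level and polynomially shorter than $\rho_r^{1/2}$.

*Remark.* The lower bounds use only that each fit is a bounded function of at most $r$ observations, chosen independently of the data. They therefore also cover sampling with replacement, disjoint blocks, mixtures of learners, and deterministic signed weights of bounded total size. For the upper bound, our learner returns a continuous function, which can be replaced by an $F$-bounded ReLU network within uniform distance $1/n$. Hence Theorem 1 is unchanged if learners must output ReLU networks of unrestricted size.

## 4 Examples

Take $d=10$ and $t=1$. Every row below satisfies Assumptions 2–4.

| Inner map | $m$ | Full-sample rate $\phi_n$ | Squared bias floor $\rho_r$ | $\gamma_*$ |
|---|---|---|---|---|
| affine | $2$ | $n^{-4/5}$ | $r^{-8/9}$ | $9/10$ |
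| affine | $1$ | $n^{-2/3}$ | $r^{-4/5}$ | $5/6$ |
| $\beta=20$ | $1$ | $n^{-2/3}$ | $r^{-8/11}$ | $11/12$ |
| $\beta=10$ | $3/2$ | $n^{-2/3}$ | $r^{-3/4}$ | $8/9$ |
| $\beta=10$ | $1$ | $n^{-2/3}$ | $r^{-2/3}$ | $1$ |

For affine inner maps, $\rho_r=r^{-4m/(4m+t)}$ is the squared separation rate for detecting an $m$-smooth signal in $t$ variables (Ingster and Suslina, 2003). The last four rows share one minimax rate and have four different thresholds. So no rule based on $\phi_n$ alone identifies the subsample size that is needed.

For comparison, Meng and Li (2025) allow any $\gamma>(2m+\bar t)/(4m+\bar t)$. Under Assumptions 2 and 4, this bound is below $2/3$, whereas $\gamma_*>3/4$.

## 5 Discussion

An ensemble estimates linear coefficients from all $n$ observations, but it must find its features from $r$ of them. Theorem 1 measures the resulting loss, and Theorem 2 shows that the loss can cancel the whole benefit of averaging.

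The results have limits. They are worst-case statements, and a learner may do better at a particular $f_0$. We have not determined the logarithmic factors, or the exponent outside the stated parameter ranges. Our optimal learner knows the smoothness indices and searches a very large dictionary. We do not show that ordinary network training attains the upper bound when $\rho_r\ll\phi_r$. Finally, the lower bounds do not apply to ensembles that share features learned from the full sample. Such ensembles are no longer U-statistics of order $r$, so their standard errors need a separate theory.

# Supplementary Material

## A Additional Propositions and Proofs of Theorems

### A.1 Preliminaries

The theorems follow from two propositions, which are proved in Section B.

**Proposition 2.** *Let Assumptions 1–3 hold and let $P$ be uniform. There are $\epsilon>0$ with $\epsilon^2\approx\rho_r$, and a distribution $\Pi$ on pairs $(f_+,f_-)\in\mathcal G^2$, with the following properties.*

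*(i) $\inf_x\mathbb E_\Pi|f_+(x)-f_-(x)|\ge c\epsilon$. Moreover, $\sup_x\Pi\{|f_+(x)-f_-(x)|\le\eta_n\epsilon\}\to0$ whenever $\eta_n\to0$.*

*(ii) Every statistic $T\in[-1,1]$ of $r$ observations, possibly randomized, satisfies $\mathbb E_\Pi|\mathbb E_{f_+}T-\mathbb E_{f_-}T|\le\epsilon r^{-c}$.*

**Proposition 3.** *Under Assumptions 1, 2 and 4, the learner of Section 2.4 satisfies, uniformly over $P$ and $f_0\in\mathcal G$,*
$$\|\mathbb E\hat f-f_0\|^2\lessapprox\delta^2,\qquad \mathbb E\|\hat f-f_0\|^2\lessapprox(n/r)\,\delta^2 .$$

### A.2 Proof of Proposition 1

Write $\bar f_\pm(x)=\mathbb E_{f_\pm}\hat f(x)$. Applying Proposition 2 to $T=\hat f(x)/F$ gives, for every $x$,
$$\mathbb E_\Pi\{|\bar f_+(x)-f_+(x)|+|\bar f_-(x)-f_-(x)|\}\ge c\epsilon-F\epsilon r^{-c}\ge c\epsilon/2 .$$
By (1), this proves the pointwise claim. Integrating over $x$ and applying the Cauchy–Schwarz inequality proves the other. ∎

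### A.3 Proof of Theorem 1

The upper bound follows from (1), Proposition 3 and $B\ge n/r$. The lower bound $\rho_r$ follows from Proposition 1.

The lower bound $c\phi_n$ holds for all estimators by the usual argument (compare Schmidt-Hieber, 2020, Theorem 3). The Kullback–Leibler divergence between single observations under $f,f'\in\mathcal G$ is at most $C\|f-f'\|^2$. Taking $u=(x_1,\dots,x_t)$, the class contains every subsum of $h^{-t}$ disjoint bumps of width $h$ and height $ch^m$. If $\beta<\infty$, take instead $g(z)=c|z_1|^m$ when $m\le1$, and $g(z)=cz_1$ otherwise. This yields every subsum of $h^{-d}$ disjoint bumps of width $h$ and height $ch^{\beta\min(m,1)}$. Assouad's lemma, applied to these two families, gives $c\phi_n$. ∎

### A.4 Proof of Theorem 2

By Theorem 1 of Meng and Li (2025), an exact empirical risk minimizer over a suitable class of $F$-bounded networks has risk $O(\phi_r\log^3r)$ from $r$ observations. Jensen's inequality gives the same bound for its ensemble.

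For the lower bound, set $d=t_0$, $\beta=m_0$, $t=1$ and $m=m_1\cdots m_q$. Any further input coordinates serve as a random seed. The hypotheses give $1\le a<2m\le2$. Hence $\tau=\bar t=a$, $\rho_r=\phi_r$, and Assumptions 2 and 3 hold.

In this case, the functions constructed in Section B.1 have the form
$$f_\pm=\ell\{\psi'(0)\pm\epsilon\cos(\omega U+\vartheta)\},\qquad \|U\|_{C^\beta}\le K,\quad \epsilon=o(\omega^{-m}).$$
It suffices to show that they belong to the class of depth $q$. This is immediate for $q=1$. For $q\ge2$, put $\lambda_j=\omega^{-m_1\cdots m_j}$ and let $\mathrm{cl}$ denote truncation to $[-1,1]$. Use a single coordinate in each layer, with $g_0=U$ and
$$g_1(z)=\tfrac12\lambda_1\cos(\omega z+\vartheta),\qquad g_j(z)=\tfrac12\lambda_j\,\mathrm{cl}(2z/\lambda_{j-1})\quad(1<j<q),$$
$$g_q(z)=\ell\{\psi'(0)\pm\epsilon\,\mathrm{cl}(2z/\lambda_{q-1})\}.$$
Their composition is $f_\pm$. Since $\min(1,s)\le s^{m_j}$ for $s\ge0$, each $g_j$ with $j\ge1$ has $C^{m_j}$ norm at most $2$. The argument of Section A.2 now applies. ∎

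### A.5 Proof of Theorem 3

Let $b_n=n^{-\eta/4}\rho_r^{1/2}$, so that $b_n=o(\epsilon)$. By Markov's inequality, under $f_\pm$ we have
$$|\hat f^B(x_*)-\bar f_\pm(x_*)|+z\hat\sigma_*\le b_n$$
with probability $1-O(n^{-\eta/2})$. The coverage under $f_\pm$ is therefore at most $\mathbf 1\{|\bar f_\pm(x_*)-f_\pm(x_*)|\le b_n\}+o(1)$.

If both indicators equal one, then $|f_+-f_-|\le2b_n+|\bar f_+-\bar f_-|$ at $x_*$. By Proposition 2, this event has $\Pi$-probability $o(1)$. Averaging over $\Pi$ and the two signs gives coverage at most $1/2+o(1)$. ∎

## B Proofs in Section A

### B.1 The Prior

Assumptions 2 and 3 imply $d>4a$ and $d>2t$. In particular $\beta>4$.

Set $\omega=r^{1/(2m+\tau)}$, so that $\omega^{-2m}=\rho_r$ and $r\omega^{-2m}=\omega^\tau$. If $\beta<\infty$, let $J$ be the largest integer with $(J+1)2^{J\beta}\le\omega$. If $\beta=\infty$, let $J=0$ and use the convention $0\cdot\infty=0$. Put $\nu=2^J$, so that $\nu\le\omega$ and $\omega^a\lessapprox\nu^d\le\omega^a$. Let $\epsilon=\omega^{-m}(\log r)^{-c_0}$, with $c_0\ge2$ so large that
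$$r\epsilon^2=o(\nu^d)\ \text{ if }a\ge t,\qquad r\epsilon^2=o\{(\nu^d\omega^t)^{1/2}\}\ \text{ if }a<t.\tag{3}$$

*Inner map.* A cube of level $j$ is a dyadic cube $R=x_R+[0,2^{-j}]^d\subset[0,1]^d$. Cubes of level $J$ are called leaves. Let the $\zeta_R\in\mathbb R^d$ be independent, with a common smooth, compactly supported density whose characteristic function is $\hat\pi$. Fix a smooth $\chi$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. Define
$$w(x)=\frac{c}{J+1}\sum_{j=0}^J2^{-j(\beta-1)}\sum_{R\text{ of level }j}\chi\{2^j(x-x_R)\}\,\zeta_R^\top(x-x_R),$$
$$U(x)=(x_1,\dots,x_{t-1},\,x_t+w(x)).$$
The $j$th summand has the form $2^{-j\beta}\Xi_j(2^jx)$, where each derivative of $\Xi_j$ is bounded uniformly in $j$. So for small $c$ the map $U$ is an admissible inner map, and $\sum_i\|\partial_iw\|_\infty\le1/2$. It is affine when $J=0$.

If $x,x'$ lie in a cube $R$ of level $j$, then
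$$\omega\{U_t(x)-U_t(x')\}=\Omega_j\zeta_R^\top(x-x')+(\text{terms free of }\zeta_R),\tag{4}$$
where $\Omega_j=c\,\omega2^{-j(\beta-1)}/(J+1)$. By the choice of $J$,
$$\Omega_j\ge c\,\nu\,2^{(J-j)(\beta-1)},\qquad \Omega_0\gtrapprox\omega.\tag{5}$$
We write $\mathbb E_R$ for expectation over $\zeta_R$ alone.

*Outer function.* Independently of $U$, define a stationary field $Z$ on $\mathbb R^t$ as follows.

- If $a\ge t$, let $Z(z)=\cos(z_t+\vartheta)$, with $\vartheta$ uniform on $[0,2\pi]$.
- If $a<t$, let $Z$ be Gaussian white noise convolved with $\varphi=\partial_t^{d+1}\varphi_0$. Here $\varphi_0$ is smooth, supported in $[-1,1]^t$, and scaled so that $\int\varphi^2=1$.

Set
$$v(x)=\epsilon Z(\omega U(x)),\qquad f_\pm=\ell\{\psi'(0)\pm v\}.$$

Let $\mathcal H$ be the event that all derivatives of $Z$ of order at most $\lceil m\rceil$ are bounded by $\log r$ on $[-K\omega,K\omega]^t$. In the first case $\mathcal H$ is sure. In the second case its probability tends to one, by Gaussian concentration on each unit cube and a union bound.

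On $\mathcal H$ we have $\|\epsilon Z(\omega\,\cdot)\|_{C^m}\le C\epsilon\omega^m\log r\to0$. Since $\ell(\psi'(0))=0$, it follows that $f_\pm\in\mathcal G$. Also $\|v\|_\infty\le\omega^{-m}$ on $\mathcal H$. We let $\Pi$ be the law conditional on $\mathcal H$.

### B.2 The Overlap of Two Draws

Two independent draws may nearly agree on clusters of leaves. The first lemma shows that large clusters are exponentially rare. Its proof adapts the moment method of local nondeterminism (Berman, 1973). Exponential bounds on overlaps play a similar role in Arias-Castro et al. (2008).

**Lemma 1.** *For each leaf $Q$, let $W_Q\in[0,1]$ be a function of the restriction of $w$ to $Q$. Suppose that for some fixed $\kappa>d$,*
$$\mathbb E_RW_Q\le C2^{-\kappa(J-j)}$$
*whenever $R\supset Q$ has level $j$. Then $Y=\sum_QW_Q$ satisfies $\mathbb Ee^{cY}\le2$.*

*Proof.* Taking $j=0$ gives $\mathbb EY\le C$. Fix leaves $Q_1,\dots,Q_p$ and $Q$. Let $\Delta/\nu$ be the smallest sup-norm distance from the center of $Q$ to the center of some $Q_i$.

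If $\Delta\ge4$, choose $j\in\{0,\dots,J\}$ with $\Delta/8<2^{J-j}\le\Delta/4$, and let $R\supset Q$ have level $j$. The term of $w$ containing $\zeta_R$ is supported within distance $2^{1-j}$ of the center of $Q$, so it vanishes on every $Q_i$. Integrating out $\zeta_R$ first gives
$$\mathbb E(W_{Q_1}\cdots W_{Q_p}W_Q)\le C(1+\Delta)^{-\kappa}\,\mathbb E(W_{Q_1}\cdots W_{Q_p}).$$
This also holds for $\Delta<4$, because $W_Q\le1$.

Since $\kappa>d$, the sum of $(1+\Delta)^{-\kappa}$ over $Q$ is at most $Cp$. Hence $\mathbb EY^{p+1}\le Cp\,\mathbb EY^p$, and so $\mathbb EY^p\le C^pp!$. Summing the exponential series proves the lemma. ∎

**Lemma 2.** *Let $v,v'$ be independent draws, not conditioned on $\mathcal H$, and let $I=\int_{[0,1]^d}vv'$. Then $\mathbb EI^2\lessapprox\omega^{-4m-d}$, and $\mathbb Ee^{C_0r|I|}=O(1)$ for every fixed $C_0$.*

*Proof for $a\ge t$.* Condition on $v'$ and $\vartheta$. For a dyadic cube $Q$, put $I_Q=\int_Qvv'$. Then $|I_Q|\le\epsilon|\int_Qe^{i\omega U_t}v'|$. If $R\supset Q$ has level $j$, equation (4) gives
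$$\mathbb E_RI_Q^2\le\epsilon^4\iint_{Q^2}|\hat\pi(\Omega_j(x-x'))|\,dx\,dx'\le C\epsilon^4|Q|\,\Omega_j^{-d}.$$
The choice $Q=R=[0,1]^d$ proves the first claim.

For leaves, put $W_Q=\nu^d|I_Q|/\epsilon^2\in[0,1]$. The last display gives $\mathbb E_RW_Q\le C(\nu/\Omega_j)^{d/2}$. By (5), Lemma 1 applies with $\kappa=(\beta-1)d/2>d$. Finally, $r|I|\le r\epsilon^2\nu^{-d}Y=o(1)Y$ by (3).

*Proof for $a<t$.* For a dyadic cube $Q$, define a kernel on $\mathbb R^t\times\mathbb R^t$ by
$$A_Q(z,z')=\int_Q\varphi(\omega U(x)-z)\,\varphi(\omega U'(x)-z')\,dx,$$
and let $A=A_{[0,1]^d}$. Given $U$ and $U'$, the variable $I$ is distributed as $\epsilon^2\sum_is_i\xi_i\xi_i'$. Here the $s_i$ are the singular values of $A$, and the $\xi_i,\xi_i'$ are independent standard normals. We bound the operator and Hilbert–Schmidt norms of $A$.

Since $\partial_tU_t\ge1/2$, the image of the uniform law under $U$ has density at most $2$. The same holds for $U'$. The Cauchy–Schwarz and Young inequalities then give
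$$\|A\|_{\rm op}\le2\omega^{-t}\Big(\int|\varphi|\Big)^2\le C\omega^{-t}.\tag{6}$$

Let $\mathcal K$ be the covariance function of $Z$. It is bounded by one and supported in $[-2,2]^t$, and
$$\|A_Q\|_{\rm HS}^2=\iint_{Q^2}\mathcal K(\omega U(x)-\omega U(x'))\,\mathcal K(\omega U'(x)-\omega U'(x'))\,dx\,dx' .$$
Condition on $U'$. For fixed $x$ and $x'_{t+1},\dots,x'_d$, the second factor vanishes unless $(x'_1,\dots,x'_t)$ lies in a set of measure at most $C\omega^{-t}$. For the first factor, let $R\supset Q$ have level $j$. Fourier inversion and (4) give
$$|\mathbb E_R\,\mathcal K(\omega U(x)-\omega U(x'))|\le C\int|\hat\varphi(\xi)|^2\,|\hat\pi(\xi_t\Omega_j(x-x'))|\,d\xi\le C(1+\Omega_j|x-x'|)^{-d-1}.$$
The last step uses the rapid decay of $\hat\pi$ and the integrability of $|\hat\varphi(\xi)|^2(1+|\xi_t|^{-d-1})$. Consequently,
$$\mathbb E_R\|A_Q\|_{\rm HS}^2\le C|Q|\,\omega^{-t}\Omega_j^{-(d-t)}.\tag{7}$$
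Taking $Q=R=[0,1]^d$ proves the first claim, because $\mathbb EI^2=\epsilon^4\,\mathbb E\|A\|_{\rm HS}^2$.

For a leaf $Q$, bounding the first factor by one gives $\|A_Q\|_{\rm HS}^2\le C\omega^{-t}\nu^{t-2d}$. Let $W_Q\in[0,1]$ be the ratio of the two sides. By (5) and (7), Lemma 1 applies with $\kappa=(\beta-1)(d-t)>d$. If $\beta=\infty$, its conclusion is trivial because $Y\le1$.

Next, for each $z$ at most $C\nu^{d-t}$ leaves have $A_Q(z,\cdot)\ne0$. Indeed, such a leaf contains a point at which $|U-z/\omega|_\infty\le1/\nu$. If two such leaves share their last $d-t$ coordinates, the bound on the gradient of $w$ places these two points within sup-norm distance $4/\nu$. By the Cauchy–Schwarz inequality,
$$\|A\|_{\rm HS}^2\le C\nu^{d-t}\sum_Q\|A_Q\|_{\rm HS}^2\le\frac{CY}{\nu^d\omega^t}.\tag{8}$$

Put $s=C_0r\epsilon^2$. By (3), (6) and $\nu^d\le\omega^t$, we have $s\|A\|_{\rm op}\le1/2$. Hence (3) and (8) give
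$$\mathbb E(e^{C_0r|I|}\mid U,U')\le2\prod_i(1-s^2s_i^2)^{-1/2}\le2e^{s^2\|A\|_{\rm HS}^2}\le2e^{o(1)Y}.$$
Lemma 1 completes the proof. ∎

### B.3 Proof of Proposition 2

On $\mathcal H$ we have $|f_+-f_-|\ge c|v|$. Before conditioning, $v(x)/\epsilon$ has the law of $Z(0)$, which is fixed and has no atom. Since $\mathbb P(\mathcal H)\to1$, this proves (i).

For (ii), we combine the second moment method (Ingster and Suslina, 2003) with the average correlation argument for statistical queries (Feldman et al., 2017). Integrating out the seed, we may take $T$ to be nonrandomized. Let $L_v$ be the likelihood ratio of $r$ observations under $\ell\{\psi'(0)+v\}$ against $f=0$. Put
$$\Gamma(v,v')=\mathbb E_0(L_v-L_{-v})(L_{v'}-L_{-v'}).$$
Let $\sigma(v)$ be the sign of $\mathbb E_{f_+}T-\mathbb E_{f_-}T$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\Pi|\mathbb E_{f_+}T-\mathbb E_{f_-}T|=\mathbb E_0\big[T\,\mathbb E_\Pi\{\sigma(v)(L_v-L_{-v})\}\big]\le(\mathbb E_{\Pi\otimes\Pi}|\Gamma|)^{1/2}.\tag{9}$$

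A direct calculation gives $\mathbb E_0L_vL_{v'}=\{1+\int h(v,v')\}^r$, where
$$h(p,p')=\exp\{\psi(\theta+\theta')-\psi(\theta)-\psi(\theta')+\psi(0)\}-1,$$
with $\theta=\ell(\psi'(0)+p)$ and $\theta'=\ell(\psi'(0)+p')$. The function $h$ is symmetric and analytic near zero. It satisfies $h(0,p')=0$ and $\partial_ph(0,p')=p'/\psi''(0)$. Hence $h(p,p')-pp'/\psi''(0)$ is divisible by $p^2p'^2$.

Write $b=\omega^{-m}$. Then $rb^4=\omega^{\tau-2m}\to0$ by Assumption 2. For signs $s,s'\in\{-1,1\}$,
$$\int h(sv,s'v')=\frac{ss'I}{\psi''(0)}+T_0+sT_1+s'T_2+O(b^6),$$
where $T_0=O(b^4)$ and $T_1,T_2=O(b^5)$ do not depend on the signs.

Dropping the first and last terms changes $(1+\int h)^r$ by at most $Cr(|I|+b^6)e^{Cr|I|}$. What remains is $(1+T_0+sT_1+s'T_2)^r$. This is an affine function of $(s,s')$ up to an error $O(r^2b^{10})=O(rb^6)$. Now $\Gamma$ is the sum of the four $r$th powers with weights $ss'$, and affine functions cancel in this sum. Thus
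$$|\Gamma|\le Cr(|I|+b^6)e^{Cr|I|}.$$

Conditioning both draws on $\mathcal H$ increases the expectation of a nonnegative variable by a factor of at most $1+o(1)$. Lemma 2 and the Cauchy–Schwarz inequality therefore yield
$$\mathbb E_{\Pi\otimes\Pi}|\Gamma|\lessapprox r(\omega^{-2m-d/2}+\omega^{-6m})=\omega^{-2m}\big(\omega^{2m+\tau-d/2}+\omega^{\tau-2m}\big).$$
Both exponents in the last parentheses are negative, by Assumptions 2 and 3. Since $\epsilon^2\approx\omega^{-2m}$, inequality (9) proves (ii). ∎

### B.4 The Dictionary

A dictionary consists of $M$ blocks. Block $j$ is a set of at most $e^{H_j}$ continuous maps from $[0,1]^d$ to the unit ball of $\mathbb R^{D_j}$, where $D_j,H_j\ge1$. A feature map $\Phi$ is formed by stacking one member of each block and dividing by $\sqrt M$. Thus $|\Phi(x)|\le1$. Put
$$D=\sum_jD_j,\qquad \Upsilon=\sum_j\big(\sqrt{D_jH_j}+H_j\big).$$
Then $D\le\Upsilon^2$, and there are at most $e^\Upsilon$ feature maps.

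**Lemma 3.** *Under Assumptions 1, 2 and 4, there is a dictionary with $M\le C\log n$, $D\lessapprox\delta^{-\bar t/m}$ and $\Upsilon\lessapprox\delta^{-\tau/m}$ that has the following property. For every $f_0\in\mathcal G$, there are $\Phi^*$ and $\theta^*$ with*
$$\|\mu-\theta^{*\top}\Phi^*\|_\infty\lessapprox\delta,\qquad|\theta^*|\lessapprox1 .$$

*Proof.* Write $\mu=G\circ u$ with $G=\psi'\circ g$. Extend $G$, and also $u$ if $\beta<\infty$, to periodic functions with Hölder norms at most $C$. Let $V_L$ be a smooth Fourier cutoff that keeps frequencies up to $L\ge1$ and removes those above $2L$. We use four standard facts. The first three concern periodic functions of $p$ variables.

(a) $\|h-V_Lh\|_\infty\le CL^{-s}\|h\|_{C^s}$.

(b) Suppose $s>p/2$, and fix $s'\in(p/2,s)$. Let $\Psi_L^p$ list the $O(L^p)$ real trigonometric basis functions of frequency $|\xi|\le2L$, weighted by $c(1+|\xi|)^{-s'}$. Then $|\Psi_L^p|\le1$. Since $C^s$ embeds in the Sobolev space $H^{s'}$, for $L'\le L$ we have $V_{L'}h=\theta^\top\Psi_L^p$ with $|\theta|\le C\|h\|_{C^s}$.

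(c) $\|hh'\|_{C^s}\le C(\|h\|_\infty\|h'\|_{C^s}+\|h\|_{C^s}\|h'\|_\infty)$.

(d) For $n^{-C}\le\eta\le1$, the set of inner maps contains a sup-norm $\eta$-net $\mathcal U_\eta$ with $\log|\mathcal U_\eta|\lessapprox\eta^{-a}$ (Kolmogorov and Tikhomirov, 1959).

We use one block for each integer $j\ge0$ with $2^j\le\delta^{-1/m}$. Put $G_0=V_1G$ and $G_j=(V_{2^j}-V_{2^{j-1}})G$ for $j\ge1$. By (a), $\|G-\sum_jG_j\|_\infty\le C\delta$. Also, $G_j$ lies in the set $\mathcal T_j$ of trigonometric polynomials of degree at most $2^{j+1}$ bounded by $C2^{-jm}$. By Bernstein's inequality for derivatives, every $\tilde G\in\mathcal T_j$ satisfies
$$\|\partial^k\tilde G\|_\infty\le C^{|k|+1}2^{j(|k|-m)}\quad\text{for all multi-indices }k.\tag{10}$$
It suffices to approximate each $G_j\circ u$ within $C\delta$, using a member of block $j$ and a coefficient vector of norm at most $C$. Put $\delta_j=\delta2^{j(m-1)}\le2^{-j}$. We use two kinds of block.

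*First kind: select the inner map and keep the outer function linear.* This is the construction of Baraud and Birgé (2014), applied at one scale. The block consists of the maps $\Psi^t_{2^j}\circ\tilde u$ with $\tilde u\in\mathcal U_{\delta_j}$. By (10), the nearest $\tilde u$ satisfies $\|G_j\circ u-G_j\circ\tilde u\|_\infty\le C\delta$. Fact (b) applies because $m>t/2$. Here
$$D_j\lessapprox2^{jt},\qquad H_j\lessapprox\delta_j^{-a}.$$

*Second kind: select the outer function and linearize in the inner map.* We use this only when $m>1$ and $\beta<\infty$. Assumption 2 then gives $\beta>d/2$.

By a volume argument, $\mathcal T_j$ contains a $\delta$-net of log-cardinality at most $C2^{jt}\log n$. Take $\tilde G$ nearest to $G_j$ in this net, and $\tilde u$ nearest to $u$ in $\mathcal U_{2^{-j}}$. Taylor expansion gives
$$\tilde G\circ u=\sum_k\frac{b_kh_k}{k!},\qquad b_k=2^{j(m-|k|)}(\partial^k\tilde G)\circ\tilde u,\qquad h_k=2^{-jm}\{2^j(u-\tilde u)\}^k .$$
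By (10), $\|b_k\|_\infty\le C^{|k|+1}$. Each component of $2^j(u-\tilde u)$ has sup-norm at most one and $C^\beta$ norm at most $C2^j$. So (c) gives
$$\|h_k\|_{C^\beta}\le C^{|k|+1}2^{j(1-m)}\le C^{|k|+1}.$$

The terms with $|k|\ge\log n$ sum to at most $1/n\le\delta$. In the others, replace $h_k$ by $V_Lh_k$ with $L=\delta_j^{-1/\beta}$. By (a), the total error is at most $C2^{j(1-m)}\delta_j=C\delta$. By (b), the result is linear in
$$c\,\big(b_k\Psi_L^d/\sqrt{k!}\big)_{|k|<\log n},$$
with a coefficient vector of norm at most $C$. For small $c$ this map takes values in the unit ball, and it depends only on $(\tilde G,\tilde u)$. These maps form the block, and
$$D_j\lessapprox\delta_j^{-a},\qquad H_j\lessapprox2^{j\max(a,t)}.$$

*Choice of kind.* If $m\le1$, use the first kind throughout. Then $2^{jt}\le\delta^{-t/m}$ and $\delta_j^{-a}\le\delta^{-a/m}$, which gives the stated bounds on $D$ and $\Upsilon$.

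If $m>1$, use the first kind when $\delta_j^{-a}\le2^{jt}$ and the second kind otherwise. Then $D\lessapprox\delta^{-t/m}+\delta^{-a}\lessapprox\delta^{-\bar t/m}$. Since $\delta_j^{-a}\ge2^{ja}$, in both cases
$$\sqrt{D_jH_j}+H_j\lessapprox\big(\delta_j^{-a}\,2^{j\max(a,t)}\big)^{1/2}.$$
The right side is geometric in $j$. It equals $\delta^{-a/2}$ at $2^j=1$ and $\delta^{-\tau/m}$ at $2^j=\delta^{-1/m}$. By Assumption 4 the second value is at least the first. ∎

### B.5 Proof of Proposition 3

The definition of $\delta$ gives $\delta^{-\bar t/m}\le n\delta^2$ and $\delta^{-\tau/m}\le r\delta^2$. Use the dictionary of Lemma 3, and set $\lambda=\delta^2(\log n)^{c_1}$ with $c_1$ large. Then
$$N\lambda\ge\Upsilon\log^4n,\qquad D\le(N\lambda)^2,\qquad D\lessapprox n\delta^2.\tag{11}$$
Given the covariates, the errors $e_i=y_i-\mu(x_i)$ are independent and centered, with $\mathbb E\exp|e_i|\le C$.

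*Step 1: the pilot.* By (d) and the corresponding entropy bound for $g$, the pilot's net has log-cardinality
$$\lessapprox\delta^{-t/m}+\delta^{-a/\min(m,1)}\le2\delta^{-\bar t/m}\le2(r\delta^2)^2,$$
where the last step uses Assumption 4. For $h$ in the net, the excess loss $(h-\mu)^2-2e(h-\mu)$ has mean $\|h-\mu\|^2$. It satisfies Bernstein's moment condition with variance $C\|h-\mu\|^2$ and scale $C$. Bernstein's inequality and a union bound give
$$\mathbb E\|\tilde\mu-\mu\|^2\lessapprox\delta^2+(r\delta^2)^2/N\lessapprox N\lambda^2.\tag{12}$$

*Step 2: selection.* Condition on fold 1 and on the covariates of fold 2. Let $\boldsymbol\mu=(\mu(x_i))_i$ and $\Delta_i=\mu(x_i)-\tilde\mu(x_i)$. Define
$$\mathcal A(\Phi)=\min_\theta\Big[\frac1N\sum_i\{\mu(x_i)-\theta^\top\Phi(x_i)\}^2+\lambda|\theta|^2\Big]=\frac1N\boldsymbol\mu^\top(\mathbf I-S)\boldsymbol\mu,$$
and $\Theta(\Phi)=N\mathcal A(\Phi)+\sum_iS_{ii}\Delta_i^2$. When (2) is expanded, the terms $S_{ii}e_i^2$ cancel, leaving
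$$\mathrm{crit}(\Phi)-|\mathbf e|^2=\Theta(\Phi)+2\mathbf v^\top\mathbf e-\sum_{i\ne k}S_{ik}e_ie_k.\tag{13}$$
Here $\mathbf v=(\mathbf I-S)\boldsymbol\mu+(S_{ii}\Delta_i)_i$. Since $0\preceq S\preceq\mathbf I$, we have $|\mathbf v|^2\le2\Theta(\Phi)$.

We may treat the errors as bounded by $3\log n$. Indeed, using independent auxiliary randomness, enlarge $\{|e_i|>3\log n\}$ to an event of probability exactly $n^{-2}$. On that event, replace $e_i$ by its conditional mean, which is at most $\log(Cn^2)$ in absolute value by Jensen's inequality. The new variables are independent, centered and bounded by $3\log n$. They all agree with the old ones with probability at least $1-1/n$.

For the linear term, apply Hoeffding's inequality, a union bound and (11). With probability at least $1-2/n$, for all $\Phi$,
$$2|\mathbf v^\top\mathbf e|\le C\log n\,\{\Theta(\Phi)(\Upsilon+\log n)\}^{1/2}\le\tfrac12\Theta(\Phi)+\tfrac12N\lambda .$$

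For the quadratic term, relabel the blocks so that $H_1\le\dots\le H_M$. Let $\mathbf K^{(j)}$ be the contribution of the first $j$ blocks to $\mathbf K$, and put
$$S^{(j)}=\mathbf I-N\lambda(\mathbf K^{(j)}+N\lambda\mathbf I)^{-1}.$$
Then $S^{(0)}=0$ and $S^{(M)}=S$. By the resolvent identity, $S^{(j)}-S^{(j-1)}$ has rank at most $D_j$. Its operator norm is at most one, and it takes at most $e^{MH_j}$ values as $\Phi$ varies. Its off-diagonal part $E$ therefore has $\|E\|_{\rm HS}\le\sqrt{D_j}$ and $\|E\|_{\rm op}\le2$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$|\mathbf e^\top E\mathbf e|\le C\log^2n\,\big(\|E\|_{\rm HS}\sqrt z+\|E\|_{\rm op}z\big)$$
with probability at least $1-2e^{-z}$. Take $z=MH_j+2\log n$, apply a union bound and sum over $j$. With probability at least $1-1/n$, for all $\Phi$,
$$\Big|\sum_{i\ne k}S_{ik}e_ie_k\Big|\le C\Upsilon\log^3n\le\tfrac12N\lambda .$$

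On these events, (13) gives $\Theta(\hat\Phi)\le3\Theta(\Phi^*)+4N\lambda$. Lemma 3 gives $\mathcal A(\Phi^*)\lessapprox\lambda$. Since $S_{ii}\le1/(N\lambda)$, inequality (12) then gives $\mathbb E\Theta(\Phi^*)\lessapprox N\lambda$. Off these events we use $\mathcal A\le C$ and $\lambda\ge1/n$. We conclude that
$$\mathbb E\,\mathcal A(\hat\Phi)\lessapprox\lambda.\tag{14}$$

*Step 3: comparison of norms.* For each $\Phi$, let $\Sigma$ be the second moment matrix of the augmented vector $(\mu(x),\Phi(x))$. Let $\Sigma_2$ and $\Sigma_3$ be its empirical versions on folds 2 and 3. Let $\mathcal E$ be the event that
$$\tfrac12(\Sigma+\lambda\mathbf I)\preceq\Sigma_l+\lambda\mathbf I\preceq2(\Sigma+\lambda\mathbf I)\quad\text{for }l=2,3\text{ and all }\Phi .$$
After multiplication on both sides by $(\Sigma+\lambda\mathbf I)^{-1/2}$, the middle term is an average of $N$ independent positive semidefinite matrices, each with mean $\mathbf I$ and norm at most $C/\lambda$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), its spectrum leaves $[1/2,2]$ with probability at most $2(D+1)e^{-cN\lambda}$. A union bound and (11) give $\mathbb P(\mathcal E)\ge1-1/n$.

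*Step 4: the refit.* Let $\mathbb E_*$ denote expectation over the outcomes of fold 3 alone. Put $\hat\mu=\hat\theta^\top\hat\Phi$, $\bar\mu=\mathbb E_*\hat\mu$ and $V(x)=\operatorname{Var}_*\hat\mu(x)$. The function $\bar\mu$ is the ridge fit to noiseless outcomes. Evaluating the quadratic forms in $\mathcal E$ at vectors $(1,-\theta)$ shows that, on $\mathcal E$,
$$\|\bar\mu-\mu\|^2\le8\{\mathcal A(\hat\Phi)+\lambda\}.\tag{15}$$

Let $\hat\Sigma$ be the second moment matrix of $\hat\Phi$ on fold 3. Then
$$V(x)\le CN^{-1}\hat\Phi(x)^\top(\hat\Sigma+\lambda\mathbf I)^{-1}\hat\Phi(x)\le C/(N\lambda).$$
On $\mathcal E$, this and (11) imply
$$\int V\,dP\le\frac{CD}N,\qquad\int V^2\,dP\le\frac{CD}{N^2\lambda}\le C\lambda.\tag{16}$$

Finally, $f_0=\ell(\mu)$, and $\ell'$ and $\ell''$ are bounded. Expanding $\ell$ about $\bar\mu(x)$ gives, pointwise,
$$|\mathbb E_*\hat f-f_0|\le C(|\bar\mu-\mu|+V),\qquad\mathbb E_*(\hat f-f_0)^2\le C\{(\bar\mu-\mu)^2+V\}.$$
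Off $\mathcal E$ we use $|\hat f-f_0|\le2F$. Combining (14)–(16) with Jensen's inequality,
$$\|\mathbb E\hat f-f_0\|^2\le\mathbb E\|\mathbb E_*\hat f-f_0\|^2\lessapprox\lambda,\qquad\mathbb E\|\hat f-f_0\|^2\lessapprox\lambda+D/N .$$
Since $\lambda\approx\delta^2$ and $D\lessapprox n\delta^2$, the proposition follows. ∎
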